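# Trading Local Steps for Downlink Bits: The Minimax Error of Quantized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with a quantized downlink, each client rebuilds the model from a short message in every round and then trains it locally. The convergence bound of FedAQ for this system has an error term that depends on the unknown range of the weights and that local steps cannot remove. We determine the best possible error for smooth non-convex losses in high dimension, up to a subpolynomial factor. The result is joint in the bit-length $b$ per coordinate, the number of local steps $\tau$, the gradient noise $\sigma$, and the numbers of rounds and clients. For smoothness $L$ and initial gap $\Delta$, the floor on the squared gradient norm is
$$\min\Big\{L\Delta2^{-b},\ \ \frac{L\Delta2^{-b}}{\sqrt\tau}+\Big(\frac{\sigma L\Delta2^{-b}}{\sqrt\tau}\Big)^{2/3},\ \ \frac{L\Delta}{\tau}+\sigma\sqrt{\frac{L\Delta}{\tau}}\Big\}.$$
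Stochastic rounding with weight decay attains this error. The converse covers every protocol whose clients keep no state between rounds, with arbitrary codes, arbitrary adaptive local computation, and an unlimited uplink. With exact gradients, quadrupling the local steps saves one bit per coordinate, to leading order, until one client can finish the training alone.

## I. Introduction

### A. Background

FL alternates local training at the clients with aggregation at a server [2]. On wireless links, both directions of this exchange are quantized. The downlink is the harder one to compress, because the model does not shrink as training converges. A client that keeps nothing from earlier rounds must receive the whole model each time.

Qu, Song and Tsui [1] analyzed this system, under the name FedAQ, for smooth non-convex losses. Their main theorem bounds the mean squared gradient by the usual terms of local stochastic gradient descent (SGD), plus one term for each link. The downlink term depends on the range of the weights along the trajectory, and it grows as the learning rate falls. It therefore leaves open what accuracy is possible with $b$ bits per coordinate, and whether local computation can replace bits.

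### B. Related Works

*Quantizing the model:* Methods with compressed iterates converge to a neighborhood of the solution under strong convexity or contractivity [3], [4]. For strongly convex losses and bounded weights, Zheng, Shen and Chen [5] showed that a logarithmically growing bit-length preserves the rate. They asked whether this requirement can be improved on the downlink. DoCoFL [6] gives a counterexample for gradient descent with compressed weights, and proves non-convex convergence when clients also download an uncompressed anchor. These results concern particular algorithms.

*Clients with memory:* Clients that store a reference model need only receive compressed differences, which removes the error floor [7], [8]. Recent methods of this kind include [9], [10]. They do not apply to clients that start afresh in every round, as in [1].

*Lower bounds:* The oracle complexity of finding stationary points was determined in [11], [12]. Woodworth [13, Sec. 5.1.3] treated local steps with unquantized messages. The bounds of Huang et al. [14] and Tyurin [15] concern zero-respecting algorithms with prescribed classes of compressors. The bounds of [16], [17] limit the information returned about the gradient of a convex loss. None of these determines the error as a function of the downlink bit-length.

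### C. Contributions and Organization

- **Minimax error.** Theorem 1 replaces the bound of [1] by one that involves neither the dimension nor the trajectory. It also shows that this bound is optimal up to a subpolynomial factor.
- **Bit-length with its leading constant.** The error is exponential in $b$, so counting bits up to a constant factor does not determine it. Theorem 2 gives the exact leading constant while allowing adaptive local steps. It also allows bit-lengths that adapt during training.
- **The value of local steps.** The floor falls as $\tau^{-1/2}$ with exact gradients. With noisy gradients it passes through the laws $\tau^0$, $\tau^{-1/3}$ and $\tau^{-1/2}$.

Several tools are borrowed. The algorithm uses stochastic rounding with joint coding [18], an unquantized server model [1], [7], a server step size [19], and quadratic regularization [20]. The converse uses hidden descent paths [21], [22], randomly rotated chains and Bernoulli masking [11], [12], and Lasry–Lions smoothing [23]. To our knowledge, the multi-scale hard function and the exponentially small success probability in Lemma 7 are new.

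Section II gives the model and Section III the results and the algorithm. Section IV treats two special cases, and Section V concludes. The proofs are in the Appendix.

**Notations.** The letters $c,C$ and the symbols $O,\Theta$ denote or hide positive absolute constants. The closed Euclidean ball is $\mathbb B(z,\rho)$. Table I lists the main symbols.

**Table I. Key notations**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n$ | clients | $d$ | model dimension |
| $K$ | rounds | $b$ | downlink bits per coordinate |
| $\tau$ | local steps per round | $L$ | smoothness constant |
| $\sigma^2$ | gradient variance | $\Delta$ | bound on the initial gap |

## II. System Model

### A. Federated Learning

The clients seek a point where $f:\mathbb R^d\to\mathbb R$ has a small gradient. As in the analysis of [1], all clients sample stochastic gradients of the same $f$. The initial model is public, and we translate it to $\mathbf w_0=0$.

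### B. Quantization Model

Let $b\ge4$ be an integer and let $\|\mathbf v\|\le W$. The quantizer $Q_{b,W}$ rounds each coordinate of $\mathbf v$, independently and without bias, to an adjacent multiple of $\beta=2^{4-b}W/\sqrt d$. Thus
$$\mathbb EQ_{b,W}(\mathbf v)=\mathbf v,\qquad \mathbb E\|Q_{b,W}(\mathbf v)-\mathbf v\|^2\le d\beta^2/4=64\cdot4^{-b}W^2.\tag{1}$$

The output fits in $bd$ bits. Indeed, the cubes of side $\beta$ centered at the possible outputs have disjoint interiors and lie in $\mathbb B(0,W+1.5\beta\sqrt d)$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence there are at most $(\sqrt{2\pi e}\,(2^{b-4}+1.5))^d\le2^{bd}$ outputs.

### C. FL with a Quantized Downlink

A *protocol* runs for $K$ rounds. In each round the server sends every client a binary string, possibly a different one to each. The client makes $\tau$ adaptive stochastic gradient calls at arbitrary points and returns an arbitrary message.

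Clients are *stateless*. They may use the current string, their identity, the round index, the problem parameters, and shared or private randomness. They retain no messages or gradients from earlier rounds. The server has unlimited memory and finally outputs $\hat{\mathbf w}$. Computation is unrestricted. In a *$b$-bit protocol*, every downlink string has at most $bd$ bits.

An example, with uplink and downlink quantizers $Q_1,Q_2$, is
$$\mathbf w^i_{m,0}=Q_2(\mathbf w_m),\qquad \mathbf w^i_{m,t+1}=\mathbf w^i_{m,t}-\eta\tilde\nabla f(\mathbf w^i_{m,t}),\qquad \mathbf w_{m+1}=\mathbf w_m+\frac\theta n\sum_{i=1}^nQ_1(\mathbf w^i_{m,\tau}-\mathbf w^i_{m,0}).\tag{2}$$
FedAQ is the case $\theta=1$.

## III. Theoretical Analysis and Design

### A. Convergence Analysis

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** Each gradient call uses fresh randomness, with $\mathbb E\tilde\nabla f(\mathbf w)=\nabla f(\mathbf w)$ and $\mathbb E\|\tilde\nabla f(\mathbf w)-\nabla f(\mathbf w)\|^2\le\sigma^2$.

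An *instance* is a loss and an oracle satisfying these assumptions. Let $\mathcal E$ be the infimum over $b$-bit protocols of the supremum over instances of $\mathbb E\|\nabla f(\hat{\mathbf w})\|^2$. Put $X=L\Delta2^{-b}/\sqrt\tau$ and
$$\begin{aligned}
U_1&=\frac{L\Delta}{K}+\sigma\sqrt{\frac{L\Delta}{nK\tau}}+L\Delta2^{-b},\\
U_2&=\frac{L\Delta}{K\tau}+\sigma\sqrt{\frac{L\Delta}{K\tau}}+X+(\sigma X)^{2/3},\\
U_3&=\frac{L\Delta}{\tau}+\sigma\sqrt{\frac{L\Delta}{\tau}},\qquad\qquad U=\min\{L\Delta,U_1,U_2,U_3\}.
\end{aligned}$$

**Theorem 1 (Minimax error).** *Let $n,K,\tau\ge1$ and $b\ge4$ be integers. In every dimension, $\mathcal E\le CU$. In all sufficiently large dimensions,*
$$\mathcal E\ge U/\Xi,\qquad \Xi=\ln(3nK)\exp\big(C(\ln\ln(16K\tau))^2\big).$$

*Proof.* See Appendix B.

For comparison, let $e_m^\downarrow$ bound the mean squared downlink error in round $m$ of (2). Let $e_m^\uparrow$ bound $n^{-2}$ times the sum of the clients' mean squared uplink errors. Theorem 1 of [1] bounds the mean squared gradient at the averaged local iterates by
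$$\frac{2\Delta}{K\tau\eta}+\frac{L\eta\sigma^2+L^2\eta^2(n+1)(\tau-1)\sigma^2}{n}+\frac{L}{K\tau\eta}\sum_m\big(e_m^\uparrow+2e_m^\downarrow\big).\tag{3}$$
There $e_m^\downarrow$ is $d$ times the squared bin width, which depends on the current range of the weights.

The step-size condition of [1] implies $L\eta\tau\le1$. So the downlink term of (3) is at least $2L^2$ times the average of $e_m^\downarrow$, for every $\tau$. At a fixed bin width and with $\eta\propto K^{-1/2}$, that term grows like $\sqrt K$. In contrast, $U$ is non-increasing in each of $K,\tau,n,b$.

### B. The Necessary Downlink Bit-Length

For a target $\epsilon>0$, define
$$T=\frac{L\Delta}{\epsilon^2},\qquad \tau_\epsilon=\frac{\tau\epsilon^2}{\epsilon^2+\sigma^2},\qquad h=\min\{\tau,\ \tau_\epsilon+\ln(3nK)\}.$$
The quantity $\tau_\epsilon$ is the number of local steps after discounting for noise.

**Theorem 2.** *There are absolute constants $c,C$ with the following property. Let $r\ge0$ be an integer, and suppose that*
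$$T\ge C,\qquad (r+1)h\le cT,\qquad d\ge C(T+\tau)\ln(nK\tau T).$$
*Consider a protocol in which, apart from at most $r$ adaptively chosen rounds, every downlink string has at most*
$$B=d\left(\log_2\frac{T}{\sqrt{(r+1)h}}-C(\ln\ln T)^2\right)\tag{4}$$
*bits. On some instance, its output satisfies $\|\nabla f(\hat{\mathbf w})\|\ge2\epsilon$ with probability at least $1/2$.*

*Proof.* See Appendix C.

For $r=0$, the leading term has a simple meaning. A stationary point may lie at distance $\Delta/\epsilon$ from the origin. A perturbation of size $\sqrt h\,\epsilon/L$ costs about as much loss as $h$ descent steps gain. The ratio of these two lengths is $T/\sqrt h$. The difficulty is to show that no adaptive client can use its own gradients to recover the missing digits.

### C. Algorithm

We first sharpen the downlink term of (3) by a standard perturbed-iterate argument, in the spirit of [7]. Let $A_m$ be the average of $\mathbb E\|\nabla f(\mathbf w^i_{m,t})\|^2$ over all clients $i$ and all $t<\tau$.

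**Proposition 1.** *In (2), let the uplink quantizers be conditionally independent and unbiased. If $\theta\ge1$ and $\gamma=\theta\eta\tau\le1/(8L)$, then*
$$\frac1K\sum_{m<K}\Big(\mathbb E\|\nabla f(\mathbf w_m)\|^2+\tfrac23A_m\Big)\le\frac{2\Delta}{K\gamma}+\frac{2L\gamma\sigma^2}{n\tau}+3L^2\eta^2(\tau-1)\sigma^2+\frac1K\sum_{m<K}\Big(\frac{L\theta^2}{\gamma}e_m^\uparrow+3L^2e_m^\downarrow\Big).$$
*This remains true if each $\mathbf w_{m+1}$ is replaced by a point of no larger loss.*

To control the weights, take $0<\lambda\le L$ and put
$$f_\lambda(\mathbf w)=f(\mathbf w)+\tfrac\lambda2\|\mathbf w\|^2,\qquad W=\sqrt{2\Delta/\lambda}.$$
To *reset* a point is to replace it by $0$ if its norm exceeds $W$. A reset never increases $f_\lambda$, because $f_\lambda>\inf f+\Delta\ge f_\lambda(0)$ outside $\mathbb B(0,W)$.

**Algorithm 1.** Output $0$ if $U=L\Delta$. Otherwise run the mode with the smallest bound. A ratio with denominator $\sigma^2=0$ is read as $+\infty$.

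1. **Parallel mode ($U_1$).**
   - Set $\lambda=L2^{-b}$, $\theta=\sqrt n$, and $\gamma=\theta\eta\tau=\min\{1/(16L),\sqrt{n\tau\Delta/(KL\sigma^2)}\}$.
   - Run (2) on $f_\lambda$ with $Q_2=Q_{b,W}$ and $Q_1(\mathbf v)=Q_{4,\|\mathbf v\|}(\mathbf v)$, resetting each $\mathbf w_{m+1}$.
   - Output $\mathbf w_m$ for a uniformly chosen $m<K$.
2. **Relay mode ($U_2$).**
   - Set $\zeta=\min\{1,\max\{\sqrt{L\Delta/(K\tau\sigma^2)},(X/\sigma^2)^{2/3}\}\}$, $\eta=\zeta/(2L)$, and $\lambda=L2^{-b}/\sqrt{\zeta\tau}$. If $\lambda>L$, output $0$.
   - In each round one client takes $\tau$ SGD steps on $f_\lambda$. It resets its model on reception and after each step.
   - The client uploads $Q_{b,W}$ of its last iterate, and the server forwards this string in the next round.
   - One of the $K\tau$ query points is chosen uniformly in advance. It is uploaded with $b+\lceil\frac12\log_2\tau\rceil$ bits per coordinate and is the output.
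3. **Solo mode ($U_3$).** One client runs $\tau$ steps of SGD from $0$, with step size $\min\{1/L,\sqrt{\Delta/(L\tau\sigma^2)}\}$. It returns a uniformly chosen query point.

The parallel mode uploads four bits per coordinate and one scalar per round.

## IV. Special Cases Analysis

### A. Exact Gradients

For $\sigma=0$,
$$U=L\Delta\min\Big\{\frac1\tau,\ \frac1{K\tau}+\frac{2^{-b}}{\sqrt\tau}\Big\}.$$
Let $T$ and $d$ be as in Theorem 2, and let $K\ge CT/\tau$. Write $b^*$ for the least bit-length that guarantees error $\epsilon^2$. Theorems 1 and 2 give
$$\log_2\frac T{\sqrt\tau}-C(\ln\ln T)^2\le b^*\le\log_2\frac T{\sqrt\tau}+C\qquad(\tau\le cT).$$
For $\tau\ge CT$, the solo mode needs no downlink at all. So $b^*$ falls gradually from about $\log_2T$ to about $\frac12\log_2T$. It then drops to zero within a constant-factor change of $\tau$.

Theorem 2 also limits the adaptive bit allocation studied in [1]. Take $\tau\le cT$ and $r=\lfloor cT/\tau\rfloor-1$. In the worst case, at least $\lfloor cT/\tau\rfloor$ rounds must each carry $(\frac12-o(1))d\log_2T$ bits. Thus no allocation improves on the total downlink cost of the relay mode by more than a constant factor.

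### B. Noisy Gradients

Suppose that $\tau_1=2^b\sigma^2/(L\Delta)\ge1$. Once $K$ is large, comparison of $U_1,U_2,U_3$ shows that $U$ is of order
$$\begin{cases}
L\Delta\,2^{-b},&\tau\le\tau_1,\\
(\sigma L\Delta)^{2/3}\,2^{-2b/3}\,\tau^{-1/3},&\tau_1\le\tau\le8^b\tau_1,\\
\sigma\sqrt{L\Delta/\tau},&\tau\ge8^b\tau_1.
\end{cases}$$
Up to the factor $\Xi$, each added bit lowers the optimal error by about 3 dB, 2 dB and 0 dB in these three ranges.

## V. Conclusion

We determined the minimax error of non-convex FL with stateless clients and a $b$-bit downlink, up to the subpolynomial factor $\Xi$. The result shows how much downlink precision local steps can replace, and stochastic rounding with weight decay attains it. The converse is a high-dimensional statement with large, unoptimized constants. Removing $\Xi$ and treating clients with different losses remain open.

## Appendix

### A. Proof of Proposition 1

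Fix a round $m$. Let $\mathbf g$ be the average of the $n\tau$ true local gradients. Let $Y_m$ be the average of $\mathbb E\|\mathbf w^i_{m,t}-\mathbf w_m\|^2$ over all $i$ and $t<\tau$. The gradient noises are martingale differences, so smoothness gives
$$\mathbb Ef(\mathbf w_{m+1})\le\mathbb Ef(\mathbf w_m)-\gamma\,\mathbb E\langle\nabla f(\mathbf w_m),\mathbf g\rangle+L\gamma^2\Big(A_m+\frac{\sigma^2}{n\tau}\Big)+\frac{L\theta^2}2e_m^\uparrow.$$
The polarization identity and the local recursion give
$$2\,\mathbb E\langle\nabla f(\mathbf w_m),\mathbf g\rangle\ge\mathbb E\|\nabla f(\mathbf w_m)\|^2+A_m-L^2Y_m,$$
$$Y_m\le3e_m^\downarrow+3\eta^2\tau^2A_m+3\eta^2(\tau-1)\sigma^2.$$
After substitution, the coefficient of $A_m$ is at most $-\gamma(\frac12-\frac18-\frac3{128})\le-\gamma/3$. Sum over $m$ and multiply by $2/(K\gamma)$. Lowering $f(\mathbf w_{m+1})$ preserves the one-round inequality. ∎

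### B. Proof of Theorem 1

*Upper bound.* Smoothness gives $\|\nabla f(0)\|^2\le2L\Delta$. The solo mode has error $O(U_3)$ by the standard SGD bound [24].

For the other modes, $f_\lambda$ is $2L$-smooth and has initial gap at most $\Delta$. On $\mathbb B(0,W)$,
$$\|\nabla f\|^2\le2\|\nabla f_\lambda\|^2+4\lambda\Delta.\tag{5}$$
By (1), the mean squared error of $Q_{b,W}$ is at most $e^\downarrow=128\cdot4^{-b}\Delta/\lambda$.

In the parallel mode, (1) allows $e_m^\uparrow=\frac{\eta^2\tau^2}{2n}(A_m+\sigma^2/\tau)$. Apply Proposition 1 to $f_\lambda$. Its uplink term becomes $\frac{L\gamma}n(A_m+\sigma^2/\tau)$, and the left side absorbs the part containing $A_m$. Therefore
$$\frac1K\sum_m\mathbb E\|\nabla f_\lambda(\mathbf w_m)\|^2\le\frac{2\Delta}{K\gamma}+\frac{6L\gamma\sigma^2}{n\tau}+12L^2e^\downarrow.$$
With (5) and the chosen $\gamma,\lambda$, the error is $O(U_1)$.

In the relay mode, each step changes $\mathbb Ef_\lambda$ by at most $-\frac\eta2\mathbb E\|\nabla f_\lambda\|^2+L\eta^2\sigma^2$. Each unbiased quantization raises it by at most $Le^\downarrow$. Hence the average of $\mathbb E\|\nabla f_\lambda\|^2$ over the query points is at most
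$$\frac{2\Delta}{\eta K\tau}+2L\eta\sigma^2+\frac{2Le^\downarrow}{\eta\tau}=\frac{4L\Delta}{\zeta K\tau}+\zeta\sigma^2+\frac{512X}{\sqrt\zeta}.$$
Also $\lambda\Delta=X/\sqrt\zeta$. The final upload changes $\nabla f$ by at most $L^2e^\downarrow/\tau\le128\lambda\Delta$ in mean square. If $\lambda>L$, the output $0$ has error at most $2\lambda\Delta$. In both cases, the choice of $\zeta$ gives error $O(U_2)$.

*Lower bound.* We use Theorem 2 and the following result [12, Theorem 3]. If $L\Delta/\epsilon^2\ge C$ and $d$ is sufficiently large, then every randomized algorithm with $\mathbb E\|\nabla f(\hat{\mathbf w})\|\le\epsilon$ on all instances makes at least $cL\Delta\sigma^2/\epsilon^4$ gradient calls.

Put $\epsilon^2=U/\Xi$, so that $T\ge\Xi$ is large. Suppose that a $b$-bit protocol has error at most $\epsilon^2$ on every instance. Theorem 2 with $r=K$ gives
$$T=O(Kh),\tag{6}$$
and in particular $T=O(K\tau)$. Theorem 2 with $r=0$ then gives
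$$T=O(h)\qquad\text{or}\qquad T\le2^b\sqrt h\,\Xi_0,\tag{7}$$
where $\Xi_0=\exp(C_1(\ln\ln(16K\tau))^2)$ and $C_1$ does not depend on the constant in $\Xi$. Write $\Xi_1=\Xi_0\ln(3nK)$, and note that $h\le2\ln(3nK)\max\{1,\tau_\epsilon\}$.

Suppose that $\tau_\epsilon\le1$. Then (6) and the cited result bound the first two terms of $U_1$ by $O(\Xi_1\epsilon^2)$. By (7), the same bound holds for $L\Delta2^{-b}$.

Suppose that $\tau_\epsilon>1$. Then (6) gives $\frac{L\Delta}{K\tau}(\epsilon^2+\sigma^2)=O(\Xi_1\epsilon^4)$, which bounds the first two terms of $U_2$ by $O(\Xi_1\epsilon^2)$. The first alternative in (7) bounds $U_3$ in the same way. The second gives $X\sqrt{\epsilon^2+\sigma^2}=O(\Xi_1\epsilon^3)$, which bounds the last two terms of $U_2$.

In all cases $U=O(\Xi_1\epsilon^2)$. This contradicts $U=\Xi\epsilon^2$ when the constant in $\Xi$ is large enough. ∎

### C. Proof of Theorem 2

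The hard function descends along a hidden path with two kinds of parts. A *gate* is a chain of unit steps that takes many queries to follow. A *slide* is a long straight segment whose endpoint takes many bits to describe. Gates and slides alternate within a *level*, and each level lies inside the ball that ends the previous level. A client must either cross the gates of some level or guess the endpoint of a slide in every level.

**Parameters.** Put
$$\kappa=10^{-3},\qquad\alpha=10^{-8},\qquad c_0=10^{-9},\qquad\Lambda=c_0^2T/48,\qquad S=\lceil10^6\ln\Lambda\rceil,$$
$$\nu=\Big(1+\frac{c_0^2\sigma^2}{4\epsilon^2}\Big)^{-1},\qquad h'=\min\{\tau,\lceil2\nu\tau+\ln(20nK)\rceil\}=O(h).$$
Let $N$ be the least even integer with $N\ge\alpha^{-4}$ and $SN\ge8(r+1)h'$, and let $H=SN$. For suitable $c,C$ in the theorem, $H\le\Lambda$. Starting from $\Lambda_1=\Lambda$, define
$$\ell_j=\Lambda_j/S,\qquad R_j=2\sqrt{H+\Lambda_j},\qquad\rho_j=R_j/\alpha,\qquad\Lambda_{j+1}=\rho_j/4.$$
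Let $J$ be the largest integer such that $\rho_j\le\alpha\ell_j$ for all $j\le J$. Put $\Gamma=\prod_{j\le J}\ell_j/(2\rho_j)$.

**Pieces.** We number the pieces $0,1,\dots,M$ in the following order. Piece $0$ is the root. Each level $j=1,\dots,J$ has $S$ stages, and each stage is a gate of $N$ steps followed by one slide. Level $J+1$ is a single gate of $H$ steps, called the *tail*. The last slide has index $a_*=M-H$. From here on, $i,k,m$ index pieces.

Fix a unit vector $u_0$. Let $u_1,\dots,u_M$ be a uniformly random orthonormal frame in $u_0^\perp$, and write $x[i]=\langle x,u_i\rangle$. Set $z_0=0$, $\mathcal C_0=\mathbb R^d$, and $D_0=0$.

- For a step $k$, set $z_k=z_{k-1}+u_k$ and $\mathcal C_k=[z_{k-1},z_k]$.
- For a slide $k$ of level $j$, set $z_k=z_{k-1}+\ell_j(u_k+\kappa u_0)$ and $\mathcal C_k=\operatorname{conv}(\{z_{k-1}\}\cup\mathbb B(z_k,\rho_j))$.

Let $D_k=D_{k-1}+0.1\|z_k-z_{k-1}\|$, increased further by the length of the gate when $k$ is the first step of a gate. Define
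$$V_k(q)=-D_k+0.1\|q-z_k\|,\qquad\phi_k(y)=\min_{q\in\mathcal C_k}\big\{V_k(q)+\tfrac12\|y-q\|^2\big\},$$
$$F_k(x)=\max_y\Big\{\min_{i\le k}\phi_i(y)-\|y-x\|^2\Big\},\qquad F=F_M.$$
The function $F_k$ depends on the frame only through $u_1,\dots,u_k$.

For a given $x$, let $y$ be the maximizer defining $F(x)$, and let $q_i$ be the minimizer defining $\phi_i(y)$. Call $i$ *active* if it minimizes $\phi_i(y)$. Let $k(x)$ be the largest active index.

For a piece $k\ge1$, let $j$ denote its level and $N'\in\{N,H\}$ the length of the gate in its stage. Its *station* $a$ is the index just before that gate. Its *parent* $p$ is the index just before its level.

**Elementary facts.** Each $\phi_i$ is a Moreau envelope, so it is convex with $\nabla\phi_i(y)=y-q_i$. Since $V_i$ is $0.1$-Lipschitz,
$$\phi_i\ge\max\{-D_i,\,V_i-0.005\},\qquad\phi_i\le V_i\text{ on }\mathcal C_i,\qquad\|y-q_i\|\le\operatorname{dist}(y,\mathcal C_i)+0.2.\tag{8}$$
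For $k\ge1$, the set $\mathcal C_k$ is a union of balls, possibly of radius zero, centered on $[z_{k-1},z_k]$. For a slide $k$, every $q\in\mathcal C_k$ has the form
$$q=z_{k-1}+s(u_k+\kappa u_0)+\xi,\qquad s\ge0,\quad\|\xi\|\le\alpha s.\tag{9}$$

**Oracle.** Call $x$ *masked* if all of the following hold for $k=k(x)$:

- piece $k$ is a step other than the first of its gate;
- $|x[k]|\le0.1$;
- if $k$ is in the tail, then $|x[i]|\le0.1$ for every $i>k$.

With a fresh coin $\chi\sim\mathrm{Bernoulli}(\nu)$, the oracle returns
$$G(x,\chi)=\begin{cases}\nabla F_{k-1}(x)+\frac\chi\nu\big(\nabla F(x)-\nabla F_{k-1}(x)\big),&x\text{ masked},\\ \nabla F(x),&\text{otherwise}.\end{cases}$$
For $m\ge a_*$, let $G_m$ be the same oracle built from the pieces $0,\dots,m$ alone. Call $x$ *$m$-typical* if $\|x-z_{a_*}\|>6\sqrt H$, or if $|x[i]|\le0.1$ for all $i>m$.

**Spherical caps.** Put $d'=d-M-1$. Let $u$ be uniform on the unit sphere of a subspace of dimension at least $d'+1$. For fixed $\|v\|\le1$ and $0<t\le1$, the standard cap bound is
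$$\Pr(\langle u,v\rangle\ge t)\le(1-t^2)^{d'/2}.\tag{10}$$
In particular, a fixed ball of radius $\varrho<1$ contains $u$ with probability at most $\varrho^{d'}$.

We use seven lemmas, proved in Appendices D–J.

**Lemma 1.** *The sequences $\Lambda_j,R_j,\rho_j$ decrease for $j\le J+1$. Moreover $J\ge1$, $M\le8\Lambda$, $D_M\le6\Lambda$, $\Gamma\le\Lambda$, and*
$$\log_2\Gamma\ge\log_2\frac{T}{\sqrt{(r+1)h}}-O\big((\ln\ln T)^2\big).$$

**Lemma 2.** *Every $F_k$ is $2$-smooth, and $F(0)-\inf F\le D_M$. There is a convex combination $\bar q$ of the active $q_i$ such that $\nabla F(x)=2(y-x)=y-\bar q$. For $m\ge k(x)$, the function $F_m$ has the same maximizer, active indices and gradient at $x$ as $F$.*

**Lemma 3.** *Let $k=k(x)\ge1$.*

1. *Every active $i$ lies in $\{p\}\cup[a,k]$ and satisfies $\|y-q_i\|\le R_j$.*
2. *If $p\ne a$ and $p$ is active, then $\|y-z_a\|>\rho_j$.*
3. *$\operatorname{dist}(x,[z_{k-1},z_k])\le2\rho_j$.*

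**Lemma 4.** *If $k(x)<M$, then $\|\nabla F(x)\|\ge c_0$.*

**Lemma 5.** *Let $k=k(x)\ge1$ and $a\le m<k$. Let $P$ be the projection onto $\operatorname{span}(u_{m+1},\dots,u_k)$.*

1. *If $k$ is a step, then $\|x-z_a\|\le6\sqrt{N'}$. If also $k-m\ge2$, then $\|Px\|^2>(k-m)/100$.*
2. *If $k$ is a slide and $m\le a+N/2$, then $Px\ne0$ and $\|Px\|\ge\|x-z_a\|/90$.*

**Lemma 6.**

1. *The oracle $G$ is unbiased, with variance at most $1/\nu-1$.*
2. *If $k(x)\le a_*$, then $G(x,\chi)=G_{a_*}(x,\chi)$.*
3. *If $a_*<m<M$ and $x$ is $m$-typical, then $k(x)\le m+1$ and $G(x,\chi)=G_{m+\chi}(x,\chi)$.*

**Lemma 7.** *Fix a deterministic rule that makes $\tau$ adaptive queries to $G$, and fix a coin sequence with at most $H/8$ ones. The probability over the frame that some query has $k(x)>a_*$ is at most $(2M+2)^\tau5^M\Gamma^{-d'}$.*

**Combining the lemmas.** Set $\beta=4\epsilon/(c_0L)$ and
$$f(\mathbf w)=\frac{L\beta^2}2F(\mathbf w/\beta),\qquad\tilde\nabla f(\mathbf w)=\frac{2\epsilon}{c_0}G(\mathbf w/\beta,\chi).$$
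By Lemmas 1, 2 and 6, this is an instance. We work in the variable $x=\mathbf w/\beta$. By Lemma 4, it suffices to show that the output satisfies $k(\hat x)<M$.

The number $Z$ of ones drawn by one client in one round satisfies $\mathbb Ee^Z\le e^{2\nu\tau}$. So with probability at least $0.95$, all $nK$ such numbers are at most $h'\le H/8$. Fix such coins, and fix all randomness of the protocol.

A stateless client's rule is now determined by its identity, the round, and its string. There are fewer than $2^{B+1}$ strings of length at most $B$. By Lemma 1, we may assume $B\le d(\log_2\Gamma-1)$. By Lemma 7, the probability that any such string leads any client in any round to a query with $k(x)>a_*$ is at most
$$2nK(2M+2)^\tau5^M\Gamma^{M+1}2^{-d}\le0.05.\tag{11}$$
The last step uses the hypothesis on $d$.

Call a round *long* if it contains a string of more than $B$ bits. We may assume that the server stops instead of starting an $(r+1)$-st long round. Simulate the protocol with a counter $m$, initially $a_*+1$, as follows.

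- In rounds that are not long, answer with $G_{a_*}$.
- In a long round, give each client its own copy of $m$. Answer its query by $G_{m+\chi}(x,\chi)$, and add $\chi$ to its copy.
- After a long round, add $h'$ to the common counter.

All counters stay at most $a_*+1+rh'\le M-2$. Each query in a long round, and the output, is a function of $u_1,\dots,u_m$ for the current counter $m$. By (10), it fails to be $m$-typical with probability at most $2H\exp(-d'/(7200H))$. There are at most $nK\tau+1$ such points, so all are typical with probability at least $0.95$.

Suppose that they are all typical and that the event in (11) does not occur. By induction and Lemma 6, the simulated and real runs coincide, and $k(\hat x)\le M-1$. The overall probability of this is at least $0.85$. Averaging over the frame gives a fixed instance and completes the proof of Theorem 2. ∎

### D. Proof of Lemma 1

The condition $\rho_j\le\alpha\ell_j$ reads $\Lambda_{j+1}\le\alpha\Lambda_j/(4S)$. This gives the monotonicity. It holds for $j=1$ when $\Lambda$ is large, because $H\le\Lambda$.

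If $j\le J$ and $\Lambda_j\le H$, then $\Lambda_{j+1}\le\sqrt2\,\Lambda_{j+2}$, so $j=J$. For $j<J$ we therefore have $\Lambda_j>H\ge\alpha^{-4}$, and so $\Lambda_{j+1}\le\sqrt{\Lambda_j}/\alpha\le\Lambda_j^{3/4}$. Hence
$$J\le2+4\ln\frac{\ln\Lambda}{\ln H}.$$
Thus $J=O(\ln\ln T)$. Since $\ln\Lambda/\ln H\le\Lambda/H$, we also get $(J+1)H\le4\Lambda$.

Each level has at most $2H$ pieces and raises $D$ by at most $1.1H+0.11\Lambda_j$. This proves the bounds on $M$ and $D_M$.

The product defining $\Gamma$ telescopes to $\Lambda/((8S)^J\Lambda_{J+1})\le\Lambda$. The failure of the condition at $J+1$ gives $\Lambda_{J+1}=O(S\sqrt H+S^2)$. Finally, $S=O(\ln T)$ and $H=O(S(r+1)h)$, which give the lower bound on $\Gamma$. ∎

### E. Proof of Lemma 2

Each $\phi_i(y)-\frac12\|y\|^2$ is an infimum of affine functions. So the objective defining $F_k$ is strongly concave in $y$. Its optimality condition is $2(y-x)=y-\bar q$, where $\bar q=\sum\mu_iq_i$ is a convex combination over the active indices. Deleting inactive pieces preserves this condition.

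Now take arbitrary weights $\mu_i$ summing to one and arbitrary points $q_i\in\mathcal C_{k_i}$ with $k_i\le k$. Bound the minimum by the weighted average and maximize over $y$. This gives
$$F_k(x)\le\sum_i\mu_i\Big(V_{k_i}(q_i)+\tfrac12\|q_i-\bar q\|^2\Big)+\|x-\bar q\|^2.\tag{12}$$
Equality holds for the weights and points in the optimality condition. Hence $F_k-\|\cdot\|^2$ is concave. By definition, $F_k+\|\cdot\|^2$ is convex. Together these facts imply that $F_k$ is $2$-smooth.

The function $x'\mapsto\min_{i\le k}\phi_i(y)-\|y-x'\|^2$ touches $F_k$ from below at $x$. So the gradient is $2(y-x)$. Finally, $F\ge-D_M$, and (12) with the single point $0\in\mathcal C_0$ gives $F(0)\le0$. ∎

### F. Proof of Lemma 3

We first record two facts.

*Shielding.* Suppose that $i$ is active, $R\ge1$, $\mathbb B(q_i,R)\subset\mathcal C_m$, and $V_m(q_i)-V_i(q_i)\le R^2/3$. Then $\|y-q_i\|<R$. Otherwise, moving $q_i$ a distance $R$ toward $y$ would give
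$$\phi_m(y)\le\phi_i(y)+R^2/3+0.1R-R^2/2<\phi_i(y).$$

*Domination.* Suppose that $m$ is a slide of level $j'$ and $\|y-z_m\|\le\rho_{j'}$. Then no index below $m$ is active, since
$$\phi_m(y)\le-D_m+0.1\rho_{j'}<-D_{m-1}\le\phi_i(y)\qquad(i<m).$$

All sets of level $j$ lie in $\mathbb B(z_p,2\Lambda_j)$. Also $\mathbb B(z_p,4\Lambda_j)\subset\mathcal C_p$ and $R_j\le2\Lambda_j$. For an active $i>p$,
$$V_p(q_i)-V_i(q_i)\le0.2\Lambda_j+1.1H+0.11\Lambda_j\le R_j^2/3.$$
Shielding gives $\|y-q_i\|<R_j$. In particular, $y\in\mathbb B(z_p,4\Lambda_j)$. So $\|y-q_p\|\le0.2$ by (8), and domination excludes all indices below $p$.

Next let $p<i<a$. The coordinate along $u_a$ is at most $\rho_j$ on $\mathcal C_i$ and at least $\ell_j-\rho_j$ on $\mathcal C_k$. Since $\ell_j>2\rho_j+2R_j$, the index $i$ is not active. This proves part 1.

Part 2 is domination with $m=a$. For part 3, $\|x-y\|=\frac12\|y-\bar q\|\le R_j/2$. So the distance in question is at most $\rho_j+\frac32R_j\le2\rho_j$. ∎

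### G. Proof of Lemma 4

Suppose that $m$ is active and is a slide or the root. Then $\|y-z_m\|\ge1$, since otherwise $\phi_{m+1}(y)\le-D_m-N+\frac12<\phi_m(y)$. By (8), convexity, and $\phi_m(z_m)=-D_m$,
$$\phi_m(y)\ge-D_m+0.05\|y-z_m\|,\qquad\|\nabla\phi_m(y)\|\ge0.05.\tag{13}$$
This settles the case $k(x)=0$. Let $k=k(x)\ge1$.

*Case 1: $a$ or $p$ is active.* Put $\varrho=\|y-z_a\|$. We show that
$$\phi_i(y)-\phi_i(z_a)\ge c_0\varrho>0\quad\text{for every active }i.\tag{14}$$
By convexity and Lemma 2, this gives $\langle\nabla F(x),y-z_a\rangle\ge c_0\varrho$, as required.

For $a\le i\le k$ we have $\phi_i(z_a)\le-D_a$. For $i>a$ this follows by testing $q=z_{i-1}$, since $V_i(z_{i-1})\le-D_a-N'$ and $\|z_{i-1}-z_a\|^2\le N'$. If $p=a$ or $p$ is inactive, then (13) with $m=a$ gives (14).

Otherwise $p\ne a$ is active, and $\varrho>\rho_j$ by Lemma 3. By (9) and Lemma 3, we can write
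$$y-z_a=s(u_k+\kappa u_0)+\xi,\qquad s\ge0,\qquad\|\xi\|\le\alpha s+2R_j\le\alpha s+2\alpha\varrho,$$
taking $s=0$ if $k$ is a step. It follows that $\varrho/2\le s\le2\varrho$ and $\|\xi\|\le4\alpha\varrho$.

Let $v$ be the unit vector along $z_a-z_p$. It is orthogonal to $u_k$. Each completed stage moves by at most $2\ell_j$ in total and by $\kappa\ell_j$ along $u_0$, so $\langle v,u_0\rangle\ge\kappa/2$. Since $z_a\in\mathcal C_p$, (8) gives
$$\phi_p(y)-\phi_p(z_a)\ge0.1\langle v,y-z_a\rangle-0.005\ge0.1\Big(\frac{\kappa^2}4-4\alpha\Big)\varrho-0.005\ge c_0\varrho.$$
Every other active $i$ has $\phi_i(y)=\phi_p(y)$ and $\phi_i(z_a)\le-D_a\le\phi_p(z_a)$. So (14) holds.

*Case 2: all active indices exceed $a$.* Let $\bar z=z_{a+N'}$ be the end of the gate. Let $m=a+N'+1$ be the following slide, if there is one.

Suppose first that every active step $i$ has $q_i=\bar z$. Since $k<M$, the gate is not the tail. Either $m$ alone is active, or the last step is active. In the second event, $V_m(\bar z)=V_{m-1}(\bar z)$ shows that $m$ is active with $q_m=\bar z$. In both events $\nabla F(x)=\nabla\phi_m(y)$, and (13) applies.

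Otherwise, among the minimizers of the active steps, take the earliest along the gate. Write it as $z_{i-1}+su_i$, where $i$ is a step and $0\le s<1$. The functions $V$ of consecutive steps agree at their common endpoint, so $i$ is active and this point is $q_i$. Optimality in $s$ gives $y[i]\le s-0.1$. The minimizer $q$ of any active step has $q[i]\ge s$, so $(y-q)[i]\le-0.1$.

It remains to treat the slide $m$, if it is active. Let $v$ be its unit axis direction and $P^\perp$ the projection onto $v^\perp$. The gate is orthogonal to $v$, and $V_i\ge V_m(\bar z)$. With strong convexity of the problem defining $\phi_m$, this gives
$$V_m(\bar z)+\tfrac12\langle y-\bar z,v\rangle^2\le\phi_i(y)=\phi_m(y)\le V_m(\bar z)+\tfrac12\|y-\bar z\|^2-\tfrac12\|q_m-\bar z\|^2.$$
Thus $\|q_m-\bar z\|\le\|P^\perp(y-\bar z)\|$. By (9), $\|P^\perp(q_m-\bar z)\|\le2\alpha\|q_m-\bar z\|$.

Both $\mathcal C_m$ and $V_m$ are symmetric about the axis, and $q_m$ is unique. So $P^\perp(q_m-\bar z)=\omega P^\perp(y-\bar z)$ for a scalar $\omega$, and the two bounds give $|\omega|\le2\alpha$. Since $u_i\perp v$ and $\bar z[i]=1$,
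$$(y-q_m)[i]=(1-\omega)(y[i]-1)\le-0.05.$$
By Lemma 2, $\nabla F(x)[i]\le-0.05$. ∎

### H. Proof of Lemma 5

Let $q=q_k$. If $k$ is a slide, take $s$ from (9). If $k$ is a step, put $s=0$. We first show that
$$\|y-q\|\le2\sqrt{N'}+s/10.$$
For $s\ge10R_j$ this follows from Lemma 3. Otherwise take $R=2\sqrt{N'+s}\le2\sqrt{N'}+s/10$. Then $\mathbb B(q,R)\subset\mathbb B(z_a,\rho_j)\subset\mathcal C_a$, and
$$V_a(q)-V_k(q)\le1.2N'+0.22s\le R^2/3.$$
So the shielding fact of Appendix F applies.

Hence $\|y-z_a\|\le3\sqrt{N'}+1.2s$. For every active $i$, $\operatorname{dist}(z_a,\mathcal C_i)\le\sqrt{N'}$. By (8) and $x=(y+\bar q)/2$,
$$\|x-z_a\|\le6(\sqrt{N'}+s).\tag{15}$$

Next, if $y[i]\ge0$, then the minimizer of every piece has a nonnegative $i$-th coordinate. Indeed, all points of the path have nonnegative coordinates. Replacing a negative coordinate by zero therefore keeps a point in its set and does not raise $V$, while it moves the point closer to $y$. Thus $2x[i]\ge y[i]$ whenever $y[i]\ge0$. For every $v$ in the range of $P$ with nonnegative coordinates,
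$$\langle y-z_m,v\rangle=\langle y,v\rangle\le2\|Px\|\,\|v\|.\tag{16}$$

Finally, $\phi_k(y)\le\phi_{m+1}(y)\le V_{m+1}(z_m)+\frac12\|y-z_m\|^2$ gives
$$\langle y-z_m,q-z_m\rangle\ge\tfrac12\|q-z_m\|^2-\big(V_{m+1}(z_m)-V_k(q)\big).\tag{17}$$

*Part 1.* The distance bound is (15). For $k-m\ge2$, take $v=q-z_m$. Then $\|v\|^2\ge(k-m)/2$, and the last bracket in (17) is at most $0.1(k-m)\le0.2\|v\|^2$. By (16), $\|Px\|\ge0.15\|v\|$. So $\|Px\|^2>(k-m)/100$.

*Part 2.* Take $v=z_{a+N}-z_m+su_k$. Then $\|v\|^2=a+N-m+s^2\ge N/2+s^2$, and
$$\|q-z_m-v\|\le2\kappa\|v\|,\qquad\|y-z_m\|\le4\sqrt N+1.2s\le7\|v\|.$$
The last bracket in (17) is at most $0.1(a+N-m)+0.11s\le0.11\|v\|^2$. Therefore
$$\langle y-z_m,v\rangle\ge\big(\tfrac12(1-2\kappa)^2-14\kappa-0.11\big)\|v\|^2\ge\|v\|^2/3.$$
By (16), $\|Px\|\ge\|v\|/6>0$. By (15), $\|x-z_a\|\le15\|v\|$. ∎

### I. Proof of Lemma 6

*Part 1.* Unbiasedness is immediate. Let $x$ be masked and $k=k(x)$. Take the points and weights that give equality in (12) for $F(x)$, and set the $k$-th coordinate of every point to zero.

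A point of $\mathcal C_i$ with $i<k$ stays in $\mathcal C_i$, and $V_i$ does not increase. The point $q_k$ becomes $z_{k-1}\in\mathcal C_{k-1}$, and $V_{k-1}(z_{k-1})\le V_k(q_k)+0.1$. The terms $\|q_i-\bar q\|^2$ do not increase, and $\|x-\bar q\|^2$ grows by at most $x[k]^2$. Hence $F_{k-1}(x)-F(x)\le0.11$.

The function $F_{k-1}-F$ is nonnegative everywhere and $4$-smooth. So
$$\|\nabla F_{k-1}(x)-\nabla F(x)\|^2\le8\cdot0.11<1,\tag{18}$$
which gives the variance bound.

*Parts 2 and 3.* Suppose that $k(x)\le m$. By Lemma 2, $G$ and $G_m$ can differ at $x$ only if $k(x)$ is in the tail and $|x[i]|>0.1$ for some $i>m$. This proves part 2. By Lemma 5, they also agree if $x$ is $m$-typical.

Now let $x$ be $m$-typical with $m>a_*$. Lemma 5 excludes $k(x)\ge m+2$. Since $x$ is also $(m+1)$-typical, $G$ and $G_{m+1}$ agree at $x$. Only the case $k(x)=m+1$ and $\chi=0$ remains.

In that case $x$ is masked, so $G(x,0)=\nabla F_m(x)$. We must show that $x$ is unmasked in the construction truncated at $m$. Lemma 5, applied from index $m-1$, gives $x[m]^2+x[m+1]^2>0.02$. Hence $|x[m]|>0.1$.

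By (18), the maximizer for $F_m$ is within $1/2$ of $y$, so it lies in $\mathbb B(z_{a_*},\rho_J)$. By the domination fact of Appendix F, its largest active index is at least $a_*$. This index is either a slide, or a tail step for which $|x[m]|>0.1$ prevents masking. So $G_m(x,0)=\nabla F_m(x)$. ∎

### J. Proof of Lemma 7

Label each query $x_t$ by $k(x_t)$ and by whether it is masked. There are at most $(2M+2)^\tau$ label sequences. Fix one in which some index exceeds $a_*$. We show that it occurs with probability at most $5^M\Gamma^{-d'}$.

Define $\pi_0=0$. If query $t$ is masked, has coin $0$, and has index $\pi_{t-1}+1$, put $\pi_t=\pi_{t-1}$. Otherwise put $\pi_t=\max\{\pi_{t-1},k(x_t)\}$. This sequence is determined by the fixed labels and coins. A first step is never masked, so $\pi_\tau>a_*$ for any label sequence that can occur.

By Lemma 2, answer $t$ can be computed from its label, $x_t$, and $u_1,\dots,u_{\pi_t}$. Run the rule with answers computed in this way. Then $x_t$ is a function of $u_1,\dots,u_{\pi_{t-1}}$. This run equals the real run whenever the fixed labels are the true ones.

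A *jump* is a query with $m=\pi_{t-1}<\pi_t=k$. To certain jumps we attach an event that is determined by $u_1,\dots,u_k$ and must hold if the labels are true. We bound its probability given $u_1,\dots,u_m$. These bounds multiply over the jumps. A jump *skips* a slide $i$ if $m<i<k$.

*Case 1: every level $j\le J$ contains a skipped slide.* Choose one in each level. Consider a jump that skips the chosen slides of levels $j_1,\dots,j_2$. By Lemma 3, the query lies within $2\rho_{j_2}$ of $[z_{k-1},z_k]$. This is the attached event.

Let $i$ be the chosen slide of level $j_1$. Condition on all frame vectors except $u_i$. Project onto the orthogonal complement of those vectors and $u_0$. The whole segment projects to $\ell_{j_1}u_i$, while the query is fixed. By (10), the event has probability at most
$$\Big(\frac{2\rho_{j_2}}{\ell_{j_1}}\Big)^{d'}\le\prod_{j=j_1}^{j_2}\Big(\frac{2\rho_j}{\ell_j}\Big)^{d'},$$
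where we used $\ell_{j+1}\le2\rho_j$. The product over these jumps is at most $\Gamma^{-d'}$.

*Case 2: some level $j\le J$ has no skipped slide.* Then $\pi$ visits every slide of that level. Consider any of its last $S-1$ stages, with station $a$. The jumps that start in $[a,a+N/2]$ have total length at least $N/2$, and they end inside the stage.

Discard the jumps of length one that start at a station or have coin $1$. Over all these stages, the remaining jumps have total length at least
$$(S-1)(N/2-1)-H/8\ge H/4.$$
Every remaining jump satisfies
$$Px\ne0,\qquad\|P(x-z_a)\|^2\ge10^{-4}\,\frac{k-m}N\,\|x-z_a\|^2.\tag{19}$$
For jumps of length at least two, this is Lemma 5, since $Pz_a=0$. A remaining jump of length one has coin $0$, so it is unmasked. It lands on a step that is neither first in its gate nor in the tail. Hence $|x[k]|>0.1$, and (19) follows from $\|x-z_a\|\le6\sqrt N$.

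Apply (10) to a $\frac12$-net of the unit sphere of $\mathbb R^{k-m}$, which can be chosen with at most $5^{k-m}$ points. Given $u_1,\dots,u_m$, the event (19) then has probability at most
$$5^{k-m}\exp\Big(-10^{-4}\,\frac{d'(k-m)}{8N}\Big).$$
The product over the remaining jumps is at most
$$5^M\exp(-10^{-4}d'S/32)\le5^M\Lambda^{-d'}\le5^M\Gamma^{-d'}.$$

Summing over the label sequences proves the lemma. ∎

## References

[1] L. Qu, S. Song, and C.-Y. Tsui, "FedAQ: Communication-efficient federated edge learning via joint uplink and downlink adaptive quantization," arXiv:2406.18156, 2024.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[3] A. Khaled and P. Richtárik, "Gradient descent with compressed iterates," arXiv:1909.04716, 2019.

[4] S. Chraibi, A. Khaled, D. Kovalev, P. Richtárik, A. Salim, and M. Takáč, "Distributed fixed point methods with compressed iterates," arXiv:1912.09925, 2019.

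[5] S. Zheng, C. Shen, and X. Chen, "Design and analysis of uplink and downlink communications for federated learning," *IEEE J. Sel. Areas Commun.*, 2021.

[6] R. Dorfman, S. Vargaftik, Y. Ben-Itzhak, and K. Y. Levy, "DoCoFL: Downlink compression for cross-device federated learning," in *ICML*, 2023.

[7] C. Philippenko and A. Dieuleveut, "Preserved central model for faster bidirectional compression in distributed settings," in *NeurIPS*, 2021.

[8] K. Gruntkowska, A. Tyurin, and P. Richtárik, "EF21-P and friends: Improved theoretical communication complexity for distributed optimization with bidirectional compression," in *ICML*, 2023.

[9] L. Condat, A. Maranjyan, and P. Richtárik, "BiCoLoR: Communication-efficient optimization with bidirectional compression and local training," arXiv:2601.12400, 2026.

[10] G. Begunov and A. Tyurin, "Scalable distributed stochastic optimization via bidirectional compression: Beyond pessimistic limits," arXiv:2605.07795, 2026.

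[11] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[12] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[13] B. Woodworth, "The minimax complexity of distributed optimization," arXiv:2109.00534, 2021.

[14] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," in *NeurIPS*, 2022.

[15] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836, 2025.

[16] P. Mayekar and H. Tyagi, "Limits on gradient compression for stochastic optimization," arXiv:2001.09032, 2020.

[17] M. Menart and A. Nikolov, "On the gradient complexity of private optimization with private oracles," arXiv:2511.13999, 2025.

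[18] A. T. Suresh, F. X. Yu, S. Kumar, and H. B. McMahan, "Distributed mean estimation with limited communication," in *ICML*, 2017.

[19] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," in *ICML*, 2020.

[20] Y. Nesterov, "How to make the gradients small," *Optima*, no. 88, 2012.

[21] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optim.*, 1993.

[22] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," in *COLT*, 2020.

[23] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, 1986.

[24] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.
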